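# Rapidly mixing Markov chains without a degree bound: a classification for generic interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a constraint graph whose edges carry real interaction strengths $U$. We ask when fugacities can be chosen so that the Glauber dynamics on $H$-colorings mixes rapidly on *every* input graph, with no bound on the degrees. We answer this for every $H$ and all $U$ outside a set of measure zero. Regard $U$ as the common payoff in a two-player game whose permitted deviations are the folds of $H$. If the only symmetric correlated equilibrium is a point mass, then suitable fugacities give mixing time $O(n\log n)$ on all $n$-vertex graphs. For almost every other $U$, every choice of fugacities gives mixing time $\exp(\Omega(\sqrt n))$ on some graphs.

For almost every system without hard constraints, we also show that some fugacities give a unique Gibbs measure on all locally finite graphs if and only if the game is dominance solvable. The two criteria differ. There is an open set of six-color systems that mix in $O(n\log n)$ steps on every finite graph, yet have several Gibbs measures on every regular tree of large degree.

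# 1 Introduction

A spin system can be described as a weighted graph homomorphism model. Fix a constraint graph $H=(V_H,E_H)$ with $h$ vertices, called colors. Loops are allowed, and we assume that no color is isolated. An *interaction* assigns a real number $U(s,t)=U(t,s)$ to each pair of adjacent colors $s\sim t$. Each color $s$ also has a fugacity $\lambda(s)>0$.

For a simple graph $G=(V_G,E_G)$ with $n$ vertices, let $\Omega$ be the set of homomorphisms, or colorings, from $G$ to $H$. The Gibbs distribution on $\Omega$ is
$$\pi(\sigma)\propto\prod_{v\in V_G}\lambda(\sigma(v))\prod_{uv\in E_G}e^{U(\sigma(u),\sigma(v))}.$$
We call the system *soft* if $H$ is complete with all loops. A step of the Glauber dynamics has two parts.

G1. Select $v\in V_G$ uniformly.

G2. Resample the color of $v$ from $\pi$, conditioned on all the other colors.

Brightwell and Winkler [5] proved that this chain is irreducible on every $G$ exactly when $H$ is dismantleable. For such $H$ and $U=0$, Dyer, Jerrum and Vigoda [9] found fugacities, depending on $\Delta$, that give mixing time $O(n^2)$ on graphs of maximum degree $\Delta$. In the other direction, Cooper, Dyer and Frieze [8] showed that uniform fugacities give exponentially slow mixing at large degree for every non-trivial $H$. Once the edges of $H$ are weighted, large degrees can help as well as hinder. This raises the question of which systems admit one choice of fugacities that works on all graphs.

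For two colors, correlation decay at unbounded degree was studied by Li, Lu and Yin [17] and by Guo and Lu [13]. For more colors, general theorems derive rapid mixing from spectral independence [7, 23] or, on lattices, from point-to-set decay of correlations [22]. Their hypotheses concern the system under arbitrary pinnings or boundary conditions. We know of no earlier classification for general $H$.

Our answer uses Aumann's notion of correlated equilibrium [2], and it can be tested by linear programming. The direct weighted analogue of dismantling is a different notion from game theory, the iterated deletion of dominated strategies. For generic soft systems we show that this second notion governs uniqueness of the Gibbs measure, and that it is strictly stronger. Thus a phase transition on the regular tree need not cause slow mixing on any finite graph.

Glauber dynamics is known in game theory as logit dynamics [4]. Auletta et al. [1] bound its mixing time for potential games and graphical coordination games; at low temperature their general bounds are exponential in the range of the potential or in the cutwidth. Mailath, Samuelson and Shaked [19] observed that equilibria of locally interacting players correspond to correlated equilibria, and this observation underlies our lower bounds.

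Most of the work is in the upper bound. We describe a coloring by its connected defects, or polymers. Chen et al. [6] proved rapid mixing for a chain that adds and removes whole polymers, and Galanis, Goldberg and Stewart [12] treated unbounded degrees by measuring a polymer by its total degree. The comparison with single-site updates in [6] gives a polynomial bound for a restricted chain at bounded degree. We obtain an entropy inequality for the unrestricted chain, with a constant independent of the degrees.

# 2 Definitions and results

The mixing time $T(\varepsilon)$ is the least number of steps after which the chain is within variation distance $\varepsilon$ of $\pi$ from every initial state. It is infinite if there is no such number. Throughout, $0<\varepsilon\le 1/4$.

Write $N(s)$ for the neighborhood of $s$ in $H$, and $\vec E$ for the set of ordered pairs of adjacent colors. A *fold* is a pair $(s,s')$ of distinct colors with $N(s)\subseteq N(s')$. Recoloring a vertex along a fold always leaves the coloring valid.

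An *equilibrium* of $U$ is a symmetric probability distribution $\mu$ on $\vec E$ such that
$$\sum_{t\sim s}\mu(s,t)\big(U(s,t)-U(s',t)\big)\ge 0\qquad\text{for every fold }(s,s').\tag{1}$$
It *uses* $s$ if $\mu(s,t)>0$ for some $t$. It is *strict* if (1) is strict whenever $s$ is used.

For soft systems, the equilibria are the symmetric correlated equilibria of the game in which both players receive $U$. Equilibria form a convex set. This set is non-empty, since every edge maximizing $U$ supports one.

Call $U$ *monostable* if its only equilibrium is a point mass. That mass lies on a loop, whose color we denote by $0$. Call $U$ *multistable* if it has a strict equilibrium that is not a point mass.

**Theorem 1** *Let $H$ be any constraint graph.*

*(a) If $U$ is monostable, there are fugacities for which $T(\varepsilon)=O(n\log(n/\varepsilon))$ on every graph. The fugacities and the implied constant depend only on $H$ and $U$.*

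*(b) If $U$ is multistable, then for every choice of fugacities there is an infinite family of graphs with $T(1/4)\ge\exp(\Omega(\sqrt n))$.*

*(c) The monostable and the multistable interactions form disjoint open subsets of $\mathbb R^{E_H}$, and the complement of their union has Lebesgue measure zero.*

For example, a soft two-color system is monostable exactly when $U(0,0)>U(0,1)>U(1,1)$, up to renaming the colors. The theorem makes no assertion about the exceptional null set, which contains the hard-core model with $U=0$.

Large degree or low temperature can take the place of tuning the fugacities.

**Theorem 2** *Fix arbitrary fugacities.*

*(a) If $U$ is monostable, there is a constant $d_0$ such that $T(\varepsilon)=O(n\log(n/\varepsilon))$ on all graphs of minimum degree at least $d_0$. For each sufficiently large fixed $\beta$, the same bound holds on all graphs for the interaction $\beta U$.*

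*(b) If the system is soft and $U$ is multistable, then for every sufficiently large $\Delta$ there is an infinite family of $\Delta$-regular graphs with $T(1/4)\ge\exp(\Omega(n))$.*

A soft interaction is *dominance solvable* if the colors can be numbered $0,\dots,h-1$ so that each $s>0$ has a probability distribution $p_s$ on $\{0,\dots,s-1\}$ with
$$\sum_{s'}p_s(s')\,U(s',t)>U(s,t)\qquad\text{for all }t\le s.\tag{2}$$
Such an interaction is monostable, as one sees by applying (1) to the greatest color an equilibrium uses.

**Theorem 3** *The following hold for soft systems.*

*(a) If $U$ is dominance solvable, there are fugacities for which every countable, locally finite graph has a unique Gibbs measure.*

*(b) For almost every other $U$, and every choice of fugacities, the $\Delta$-regular tree has more than one Gibbs measure for all sufficiently large $\Delta$.*

*(c) For $h=6$, there is a non-empty open set of monostable interactions that satisfy the conclusion of (b).*

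The mixing bounds come from a general criterion. Suppose that $0$ is a looped color, and let $\mathbf 0$ be the constant coloring. The *energy* of $\sigma$ is $\mathcal E(\sigma)=\log(\pi(\mathbf 0)/\pi(\sigma))$, and its *support* is $\{v:\sigma(v)\ne0\}$. The *gain* of a recoloring is the amount by which it increases $\log\pi$, that is, lowers the energy.

Give the vertices of $G$ positive weights $w(v)$, and put $w(S)=\sum_{v\in S}w(v)$. For $0<a\le1$, say that the system is *$a$-draining* if every $\sigma\in\Omega$, with support $S$, satisfies two conditions.

E1. $\mathcal E(\sigma)\le w(S)/a$.

E2. There is a set $S^*\subseteq S$ with $w(S^*)\ge a\,w(S)$, and a new color for each $v\in S^*$, with the following property. When these recolorings are made one at a time, in any order, each is valid and the one at $v$ has gain at least $a\,w(v)$.

Write $\operatorname{Ent}_\pi f=\mathbb E_\pi[f\log f]-\mathbb E_\pi f\log\mathbb E_\pi f$. Let $\operatorname{Ent}_vf$ be the same quantity under the conditional distribution in G2.

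**Theorem 4** *For all $a$ and $h$ there are constants $K_0$ and $C$ such that the following holds. If a system with $h$ colors is $a$-draining for weights satisfying $w(v)\ge\max\{K_0,\deg v\}$, then*
$$\operatorname{Ent}_\pi f\le C\sum_{v\in V_G}\mathbb E_\pi[\operatorname{Ent}_vf]\qquad\text{for all }f:\Omega\to(0,\infty).\tag{3}$$

Inequality (3) is approximate tensorization of entropy. By convexity and the chain rule, it implies that each step of the dynamics multiplies relative entropy by at most $1-1/(Cn)$; see, for example, [7]. For fixed $U$ and $\lambda$ the initial relative entropy is $O(n^2)$. Pinsker's inequality then gives $T(\varepsilon)=O(n\log(n/\varepsilon))$.

The criterion also covers the bounded-degree setting of [9], where it gives the mixing time conjectured there.

**Corollary 5** *Let $H$ be dismantleable and $U=0$. For each $\Delta$ there are fugacities with $T(\varepsilon)=O(n\log(n/\varepsilon))$ on graphs of maximum degree at most $\Delta$.*

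*Proof.* Dismantleability means that the colors can be numbered so that each $s>0$ has a parent $p(s)<s$ adjacent to every neighbor $t\le s$ of $s$. The color $0$ is then looped. Take $\lambda(s)=e^{-Ks}$ and $w\equiv K$, with $K$ large.

Call a vertex of the support $S$ a peak if no neighbor has a greater color. Every vertex of $S$ is within distance $h$ of a peak. Hence there is an independent set of at least $|S|/(\Delta+1)^{h+1}$ peaks. Each can take the parent of its color, with gain at least $K$. The system is therefore $a$-draining for $a=\min\{1/h,(\Delta+1)^{-h-1}\}$. $\square$

# 3 Entropy

Canonical paths are normally used to compare variances. To use them for entropy we need a substitute for the triangle inequality. For $x,y>0$ and $q\ge1$, define
$$\varphi(x,y)=x\log(x/y)-x+y,\qquad D(x,y)=(\sqrt x-\sqrt y)^2,$$
$$J_q(x,y)=\min_{m>0}\big\{\varphi(x,m)+e^q\varphi(y,m)\big\},\qquad \Phi_q(x,y)=D(x,y)\big(1+\min\{q,\log_+(x/y)\}\big).$$
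Since $\operatorname{Ent}f=\min_m\mathbb E\,\varphi(f,m)$, the function $J_q$ is the entropy on two points of masses $1$ and $e^q$. It is jointly convex in $(x,y)$, because $\varphi$ is.

The function $\Phi_q$ is non-decreasing in $q$, and
$$\Phi_{q+q'}\le\Phi_q+\Phi_{q'},\qquad \Phi_{cq}\le c\,\Phi_q\quad(c\ge1).\tag{4}$$

**Lemma 6** *(i) $J_q$ and $\Phi_q$ are within absolute constant factors of each other.*

*(ii) For $0<\delta\le1$ there is a constant $C_\delta$ such that*
$$\Phi_q(x,z)\le C_\delta\big(\Phi_q(x,y)+e^{\delta q}D(y,z)\big).$$

*Proof.* We use the inequalities
$$D(x,y)\le\varphi(x,y)\le C\,D(x,y)(1+\log_+(x/y)).$$
The first reduces to $r\log r-r+1\ge0$ with $r=\sqrt{x/y}$. The second follows by considering $x/y\to0,1,\infty$.

(i) For the upper bound on $J_q$, take $m=y$ if $\log(x/y)\le q$. Otherwise take $m=xe^{-q}$. This gives $J_q\le x(q+1)$, while $D(x,y)\ge(1-e^{-1/2})^2x$.

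For the lower bound, let $\ell=\min\{q,\log_+(x/y)\}$. We always have $J_q\ge D/2$, which suffices if $\ell\le4$. Suppose $\ell>4$, so that $\Phi_q\le2x\ell$. If $m\le xe^{-\ell/2}$, then $\varphi(x,m)\ge x\ell/4$. Otherwise $m\ge ye^{\ell/2}$, and
$$e^qD(y,m)\ge(1-e^{-1})^2xe^{\ell/2}\ge(1-e^{-1})^2x\ell.$$

(ii) Let $\ell=\min\{q,\log_+(x/z)\}$. If $\ell\le4/\delta$, use $D(x,z)\le2D(x,y)+2D(y,z)$. Otherwise $\Phi_q(x,z)\le2x\ell$. If $y\le xe^{-\delta\ell/2}$, then $\Phi_q(x,y)\ge(1-e^{-1})^2x\delta\ell/2$. If not, then $y\ge ze^{\ell/2}$, and $e^{\delta q}D(y,z)\ge(1-e^{-1})^2xe^{\delta\ell/2}$. Either bound suffices. $\square$

We also need to count connected sets, in the manner of [12].

**Lemma 7** *Let $0<\delta\le1$, and suppose that $w(u)\ge\max\{K_0,\deg u\}$ at every vertex of a locally finite graph. If $K_0$ is large enough in terms of $\delta$, then for every vertex $v$,*
$$\sum_{S\ni v,\ S\text{ finite and connected}}e^{-\delta w(S)}\le1.$$

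*Proof.* Let $Z_k(v)$ be the corresponding sum over subtrees rooted at $v$ of depth at most $k$, with $Z_{-1}=0$. If $Z_k\le\delta/2$ everywhere, then
$$Z_{k+1}(v)\le e^{-\delta w(v)}\prod_{u\sim v}(1+Z_k(u))\le e^{-\delta w(v)/2}\le\delta/2.$$
The claim follows by induction, since every connected set has a spanning tree. $\square$

# 4 Proof of Theorem 4

In this section $\lesssim$ hides constants that depend only on $a$ and $h$, and $K_0$ is sufficiently large in terms of $a$ and $h$. Since $|S|\le w(S)/K_0$, a factor $c^{|S|}$ with $c$ fixed can be absorbed into $e^{\delta w(S)}$ for any fixed $\delta>0$. Put $b=a^2$.

Repeated use of E2 takes any $\sigma$ to $\mathbf 0$, lowering the energy at each step and changing only vertices in the support $S$ of $\sigma$. The first round alone gains at least $b\,w(S)$. Hence $\mathcal E(\sigma)\ge b\,w(S)$.

A *polymer* is a coloring $\gamma\in\Omega$ with non-empty connected support. Write $w(\gamma)$ for the weight of that support, and set
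$$z(\gamma)=e^{-\mathcal E(\gamma)}\le e^{-b\,w(\gamma)}.$$
Two polymers are *compatible* if their supports are disjoint and non-adjacent. Splitting the support into components identifies a coloring with a set of pairwise compatible polymers. Under this identification $\pi(\xi)=z(\xi)/Z$, where $z(\xi)=\prod_{\gamma\in\xi}z(\gamma)$. We write $+$ and $-$ for adding and removing polymers.

Define
$$\mathcal P(f)=\sum_{\xi\in\Omega}\pi(\xi)\sum_{\gamma\in\xi}\Phi_{w(\gamma)}\big(f(\xi),f(\xi-\gamma)\big).$$
The theorem follows from the next two lemmas.

**Lemma 8** $\operatorname{Ent}_\pi f\lesssim\mathcal P(f)$.

*Proof.* We use a martingale decomposition, as in Lu and Yau [18]. List all polymers in order of non-increasing weight, and reveal in that order whether each is present.

Consider the step at which $\gamma$ is revealed, and let $\rho$ be the set of earlier polymers found present. The step contributes nothing unless $\gamma$ is compatible with $\rho$, so assume that it is. Let $\Lambda$ be the set of later polymers compatible with $\rho$. Let $\Lambda'\subseteq\Lambda$ consist of those also compatible with $\gamma$. Take independent random compatible sets $X\subseteq\Lambda$ and $Y\subseteq\Lambda'$, with probabilities proportional to $z$ and normalizing constants $Z_\Lambda$ and $Z_{\Lambda'}$.

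The history $\rho$ occurs with $\gamma$ present with probability $p=z(\rho)z(\gamma)Z_{\Lambda'}/Z$. It occurs with $\gamma$ absent with probability $pe^q$, where
$$q=\mathcal E(\gamma)+\log(Z_\Lambda/Z_{\Lambda'})\ge1.$$
The closed neighborhood of the support of $\gamma$ has at most $2w(\gamma)$ vertices. Lemma 7 therefore gives
$$\log(Z_\Lambda/Z_{\Lambda'})\le\sum_{\alpha\in\Lambda\setminus\Lambda'}z(\alpha)\le2w(\gamma).$$
With E1, this shows $q\lesssim w(\gamma)$.

Put $x=\mathbb Ef(\rho+\gamma+Y)$, $y=\mathbb Ef(\rho+Y)$ and $y'=\mathbb Ef(\rho+X)$. By the chain rule, (4) and Lemma 6,
$$\operatorname{Ent}_\pi f=\sum_{\gamma,\rho}p\,J_q(x,y')\lesssim\sum_{\gamma,\rho}p\,\Phi_{w(\gamma)}(x,y)+\sum_{\gamma,\rho}p\,e^{b\,w(\gamma)/2}D(y,y').\tag{5}$$
The first sum on the right is $\lesssim\mathcal P(f)$, by Lemma 6(i) and the convexity of $J$.

For the second sum we use van den Berg's swapping argument [3]. Join incompatible members of $\{\gamma\}\cup(X\triangle Y)$ by edges. Let $\mathcal C$ be the component of $\gamma$, with $\gamma$ itself removed. Exchange $X$ and $Y$ outside $\mathcal C$, obtaining $(X',Y')$.

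Both new sets are compatible, and $Y'\subseteq\Lambda'$. The exchange preserves $\mathcal C$ and $z(X)z(Y)$, and it is an involution. So $(X',Y')$ has the same law as $(X,Y)$. Also $Y'\setminus\mathcal C=X\setminus\mathcal C$. With $g=\sqrt{f(\rho+\cdot)}$, the triangle inequality in $L^2$ gives
$$D(y,y')\le\mathbb E\big(g(X)-g(Y')\big)^2\le2\,\mathbb E\big(g(X)-g(X\setminus\mathcal C)\big)^2+2\,\mathbb E\big(g(Y)-g(Y\setminus\mathcal C)\big)^2.\tag{6}$$

Enumerate $\mathcal C$ as $\alpha_1,\alpha_2,\dots$ so that each set $\{\gamma,\alpha_1,\dots,\alpha_j\}$ is connected. Remove the members of $X\cap\mathcal C$ from $X$ in this order, and apply Cauchy–Schwarz with weight $2^j$ on the removal of $\alpha_j$.

For that removal write $\alpha=\alpha_j$. Let $\mathcal A$ and $\mathcal B$ be the parts of $\{\alpha_1,\dots,\alpha_{j-1}\}$ lying in $X$ and in $Y$, so that $j=|\mathcal A|+|\mathcal B|+1$. We have $\Pr[X=\zeta+\mathcal A]\le z(\mathcal A)\Pr[X=\zeta]$ and $\Pr[Y\supseteq\mathcal B]\le z(\mathcal B)$. By independence,
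$$\mathbb E\big(g(X)-g(X\setminus\mathcal C)\big)^2\le\sum_{\mathcal A,\mathcal B,\alpha}2^{|\mathcal A|+|\mathcal B|+1}z(\mathcal A)z(\mathcal B)\sum_{\zeta\ni\alpha}\Pr[X=\zeta]\big(g(\zeta)-g(\zeta-\alpha)\big)^2.$$
Here each of $\mathcal A,\mathcal B$ is a compatible set, and $\{\gamma\}\cup\mathcal A\cup\mathcal B$ is connected. The polymer $\alpha$ is incompatible with a member of this union. It comes after $\gamma$ in the list, so $w(\alpha)\le w(\gamma)$.

The same estimate holds with $X$ and $Y$ interchanged. Both $p\Pr[X=\zeta]$ and $p\Pr[Y=\zeta]$ are at most $z(\gamma)\pi(\rho+\zeta)$. Given $\gamma$, the coloring $\xi=\rho+\zeta$ determines $\rho$ and $\zeta$. So the second sum in (5) is
$$\lesssim\sum_\xi\pi(\xi)\sum_{\alpha\in\xi}R(\alpha)\,D\big(f(\xi),f(\xi-\alpha)\big),$$
where
$$R(\alpha)=\sum_{\gamma,\mathcal A,\mathcal B}2^{|\mathcal A|+|\mathcal B|}e^{b\,w(\gamma)/2}z(\gamma)z(\mathcal A)z(\mathcal B),$$
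the sum being subject to the restrictions just listed.

Let $S$ be the union of the supports in $\{\gamma\}\cup\mathcal A\cup\mathcal B$. It is connected, it meets the closed neighborhood of the support of $\alpha$, and $w(S)\ge w(\alpha)$. A given $S$ arises from at most $h^{3|S|}$ triples, each contributing at most $4^{|S|}e^{-b\,w(S)/2}$. Its total contribution is thus at most $e^{-b\,w(S)/4}$. By Lemma 7,
$$R(\alpha)\le2w(\alpha)e^{-b\,w(\alpha)/8}\lesssim1.$$
Since $D\le\Phi_{w(\alpha)}$, the lemma follows. $\square$

**Lemma 9** $\mathcal P(f)\lesssim\sum_v\mathbb E_\pi[\operatorname{Ent}_vf]$.

*Proof.* A *descent at $v$* is a pair $(\eta,\eta')$ of colorings that differ only at $v$ and satisfy $\mathcal E(\eta)-\mathcal E(\eta')\ge a\,w(v)$. Write $q$ for this gain. The colorings that agree with $\eta$ off $v$ contribute at least $\pi(\eta)J_q(f(\eta),f(\eta'))$ to $\mathbb E_\pi[\operatorname{Ent}_vf]$, and there are at most $h^2$ descents among them. By Lemma 6(i) and (4), it is enough to show
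$$\mathcal P(f)\lesssim\sum_v\ \sum_{\text{descents }(\eta,\eta')\text{ at }v}\pi(\eta)\,\Phi_{w(v)}\big(f(\eta),f(\eta')\big).\tag{7}$$
We remove each polymer along several paths of descents. The paths are chosen so that the energy released so far always pays for a description of the changes made so far.

*A tour of the polymer.* At each vertex $v$ of $G$, number the incident edges as ports $1,\dots,\deg v$, and add a dummy port $0$. Fix a polymer $\gamma$ with support $S$, and a spanning tree of $S$. A *position* is a pair $(v,i)$, where $v\in S$ and $i$ is either $0$ or the port of a tree edge.

From $(v,i)$, advance cyclically through the ports of $v$ to the next $j$ for which $(v,j)$ is a position. The number $k\ge1$ of ports advanced is the *gap*. If $j=0$, move to $(v,0)$. Otherwise cross the edge $j$ and move to the position it defines at its other end.

This is the usual walk around a plane tree, and it visits all positions in a single cycle. It has at most $3|S|$ steps, and its gaps sum to $\sum_{v\in S}(\deg v+1)\le2w(S)$. A step can be reversed knowing only its endpoint and its gap, without knowing $\gamma$.

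Give a step with gap $k$ the *cost* $\delta(k+K_0)$, where $\delta=b/20$. The whole tour costs at most $5\delta\,w(S)=b\,w(S)/4$.

*Good starting points.* Apply E2 to $\gamma$. List $S^*$ as $v_1,\dots,v_r$ in the order in which the tour visits the positions $(v,0)$, and extend the indices periodically. Let $c_i$ be the cost of the tour from $(v_i,0)$ to $(v_{i+1},0)$, and put $x_i=a\,w(v_i)/2-c_i$. Then
$$x_1+\dots+x_r\ge b\,w(S)/4.$$
Call $i$ *good* if $x_i+\dots+x_{i+t-1}>0$ for every $t\ge1$.

We claim, as in the cycle lemma [10], that
$$\sum_{1\le i\le r,\ i\text{ good}}w(v_i)\ge a\,w(S)/2.\tag{8}$$
Choose $y_i$ with $y_{i+1}-y_i=x_i$, and let $m_i=\min_{j\ge i}y_j$. Then $m_{i+1}-m_i=\max\{m_{i+1}-y_i,0\}$. This vanishes unless $i$ is good, and for good $i$ it is at most $x_i\le a\,w(v_i)/2$. Its sum over a period is $x_1+\dots+x_r$, which proves (8).

*The paths.* For $\xi\ni\gamma$ and good $i\in\{1,\dots,r\}$, define a path of descents $\xi=\xi_0,\xi_1,\dots,\xi_N=\xi-\gamma$. First recolor $v_i,\dots,v_{i+r-1}$ as in E2. Then continue to apply E2 within $S$, by any fixed rule, until $S$ has color $0$. The other polymers of $\xi$ do not affect these moves.

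Let $\Gamma_t=\mathcal E(\xi_0)-\mathcal E(\xi_t)$ and $f_t=f(\xi_t)$. For $t\ge1$ we have $\Gamma_t\ge a\,w(v_i)$ and $\Gamma_t\ge aK_0t$. Cauchy–Schwarz gives $D(f_1,f_N)\le\sum_{t\ge1}2^tD(f_t,f_{t+1})$. Combining this with (4), (8) and Lemma 6(ii), used with parameter $a/8$, we obtain
$$\Phi_{w(\gamma)}\big(f(\xi),f(\xi-\gamma)\big)\lesssim\sum_{i\text{ good}}\Big[\Phi_{w(v_i)}(f_0,f_1)+\sum_{t=1}^{N-1}e^{\Gamma_t/4}D(f_t,f_{t+1})\Big].\tag{9}$$

*Congestion.* Multiply (9) by $\pi(\xi)$ and sum over $\xi$ and $\gamma$. Fix a descent $(\eta,\eta')$ at $v$. It is the first step of at most one path, because then $\xi=\eta$, the support of $\gamma$ contains $v$, and $v_i=v$.

For $t\ge1$ we have $\pi(\xi)e^{\Gamma_t/4}=\pi(\xi_t)e^{-3\Gamma_t/4}$. So it remains to bound $\sum e^{-3\Gamma_t/4}$ over the tuples $(\xi,\gamma,i,t)$ with $t\ge1$ and $(\xi_t,\xi_{t+1})=(\eta,\eta')$.

Suppose first that $t<r$. Then $v=v_{i+t}$. Since $i$ is good, the stretch of the tour from $(v_i,0)$ to $(v,0)$ costs at most $\Gamma_t/2$. For each step of this stretch, record its gap and the color in $\xi$ of the vertex where it begins.

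From $v$ and this record we can retrace the stretch. We recover $\xi$, which differs from $\eta$ only at recorded vertices, and then $\gamma$, $i$ and $t$. These tuples therefore contribute at most
$$\sum_{m\ge1}\Big(h\sum_{k\ge1}e^{-\delta(k+K_0)}\Big)^m\le1.$$

Suppose next that $t\ge r$. Then $\Gamma_t\ge b\,w(S)$. Given $\eta$, the pair $(\gamma,i)$ determines $\xi$. It also determines $t$, since the energy strictly decreases along the path. By Lemma 7, these tuples contribute at most
$$\sum_{S\ni v,\ S\text{ connected}}|S|\,h^{|S|}e^{-3b\,w(S)/4}\le1.$$
This proves (7), and with it Theorem 4. $\square$

# 5 Proofs of Theorems 1 and 2

Let $M\ge1$ be an upper bound on $\max U-\min U$. Given rates $L(s,s')\ge0$ on the folds, consider the continuous-time chain on colors with those rates. Two independent copies, started at a pair in $\vec E$, remain in $\vec E$. Their joint generator acts by
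$$\mathcal LU(s,t)=\sum_{s'}L(s,s')\big(U(s',t)-U(s,t)\big)+\sum_{t'}L(t,t')\big(U(s,t')-U(s,t)\big).$$

The use of such chains as dual variables for correlated equilibria goes back to Hart and Schmeidler [14] and to Myerson's dual reduction [20]. For ordinary games, Viossat [21] showed that having a unique correlated equilibrium is an open condition.

**Lemma 10** *$U$ is monostable if and only if there are a looped color $0$ and rates $L$ on the folds, with $L(0,\cdot)=0$, such that $\mathcal LU>0$ on $\vec E\setminus\{(0,0)\}$.*

*Proof.* By (1), every equilibrium satisfies $\sum\mu\,\mathcal LU\le0$. If the rates exist, it follows that $\mu$ is the point mass at $(0,0)$.

Conversely, let $U$ be monostable. Then $(0,0)$ is its unique maximizer. Suppose that a non-zero symmetric $\mu\ge0$ on $\vec E\setminus\{(0,0)\}$ satisfied (1) for all $s\ne0$. Adding a large mass at $(0,0)$ would make (1) hold for $s=0$ too, and normalizing would give a second equilibrium. So no such $\mu$ exists.

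By linear programming duality, some non-negative combination of the left sides of (1), over folds with $s\ne0$, has a negative coefficient on every edge other than the loop at $0$. The multipliers are the required rates. $\square$

Thus monostability is decided by one linear program for each choice of $0$.

The next lemma makes many recolorings profitable simultaneously.

**Lemma 11** *Consider the interaction $\beta U$, with weights $w(v)\ge\beta\deg v$, and let $0<\theta\le1$. Suppose that in a given coloring each vertex $v$ of a finite set $S_0$ has a recoloring along a fold with gain at least $\theta w(v)$. Then there is $S^*\subseteq S_0$ with $w(S^*)\ge\theta w(S_0)/(16M)$ whose recolorings, made in any order, each gain at least $\theta w(v)/2$.*

*Proof.* Select each vertex of $S_0$ independently with probability $p=\theta/(8M)$. Discard a selected vertex $v$ if more than $2p\deg v$ of its neighbors were selected. By Markov's inequality each vertex survives with probability at least $p/2$, so some outcome has the required weight. Recoloring one neighbor changes the gain at $v$ by at most $2\beta M$. The total loss at $v$ is therefore at most $\theta w(v)/2$. $\square$

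*Proof of Theorems 1(a) and 2(a).* Take $L$ from Lemma 10, scaled so that $\sum_{s'}L(s,s')\le1$ for each $s$. Choose $0<\kappa\le1$ with $\mathcal LU\ge\kappa$ off $(0,0)$.

The chain $L$ can reach $0$ from every color $s$. Otherwise, two copies started at an edge $(s,t)$ would increase the expected value of $U$ at rate at least $\kappa$ forever. Let $\tau(s)$ be the expected time to reach $0$ from $s$, so that
$$\sum_{s'}L(s,s')\big(\tau(s)-\tau(s')\big)=1\qquad(s\ne0).$$

Fix any fugacities $\lambda_0$. For $\beta\ge1$ and $K\ge0$, consider the interaction $\beta U$ with
$$\lambda(s)=\lambda_0(s)e^{-K\tau(s)},\qquad w(v)=K+\beta\deg v.$$
We show that the system is $a$-draining whenever $\min_vw(v)$ exceeds a suitable constant. That constant and $a$ will depend only on $H$, $U$ and $\lambda_0$.

For a constant $B$ of the same kind, every recoloring of $v$ has gain at most $Bw(v)$, and $\mathcal E(\sigma)\le Bw(S)$ when $\sigma$ has support $S$. This gives E1.

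For $v\in S$, let $g_v$ be the largest gain available along a fold, or zero if no gain is positive. Weight the gain of each fold by its rate $L$ and sum over $S$. Every edge meeting $S$ contributes at least $\beta\kappa$, so
$$\sum_{v\in S}g_v\ \ge\ \beta\sum_{uv\in E_G}\mathcal LU(\sigma(u),\sigma(v))+(K-O(1))|S|\ \ge\ \frac\kappa2w(S)-O(|S|)\ \ge\ \frac\kappa4w(S).$$
The vertices with $g_v\ge\kappa w(v)/8$ therefore have total weight at least $\kappa w(S)/(8B)$. Lemma 11 now gives E2.

Apply Theorem 4. Taking $\beta=1$, $\lambda_0\equiv1$ and $K$ large proves Theorem 1(a). Taking $K=0$, with either the minimum degree or $\beta$ large, proves Theorem 2(a). In the last case isolated vertices can be set aside, since they are independent of the rest and (3) is preserved under products. $\square$

*Proof of Theorem 1(c).* The two sets are disjoint by definition. The multistable set is open by definition, and the monostable set is open by Lemma 10. Both are semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic set with empty interior is null, so it suffices to show that their union is dense.

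Let $U$ take distinct values on distinct edges, and suppose that it is not monostable. By convexity it has an equilibrium $\mu$ that is not a point mass. We show that $U$ is a limit of multistable interactions.

Let $B$ and $\nu$ range over symmetric real functions on $\vec E$, with $\nu$ vanishing outside the support of $\mu$. For each fold $(s,s')$ with $s$ used by $\mu$, consider the linear form
$$\ell_{s,s'}(B,\nu)=\sum_{t\sim s}\Big[\mu(s,t)\big(B(s,t)-B(s',t)\big)+\nu(s,t)\big(U(s,t)-U(s',t)\big)\Big].$$
Suppose some $(B,\nu)$ makes all these forms positive. Then for small $x>0$, the normalization of $\mu+x\nu$ is a strict equilibrium of $U+xB$ with the same support as $\mu$, and we are done.

Otherwise, by Gordan's theorem of the alternative, there are rates $L\ge0$ on these folds, not all zero, with $\sum L(s,s')\ell_{s,s'}\equiv0$. Setting $\nu=0$ shows that $\sum\mu\,\mathcal LB=0$ for every symmetric $B$. As $\mu$ is symmetric, it is stationary for $\mathcal L$. Setting $B=0$ shows that $\mathcal LU=0$ on the support of $\mu$.

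Choose $s,s',t$ with $L(s,s')>0$ and $\mu(s,t)>0$. By stationarity, the communicating class of $(s,t)$ is closed and lies in the support of $\mu$. The function $U$ is harmonic on this class, hence constant on it. So $U(s,t)=U(s',t)$, a contradiction. $\square$

For the lower bounds we use the bottleneck inequality [16, §7.2]. Suppose that $\pi(\mathcal S)\le1/2$, and that one step from $\pi(\cdot\mid\mathcal S)$ leaves $\mathcal S$ with probability at most $\phi$. Then $T(1/4)\ge1/(4\phi)$.

**Lemma 12** *If $U$ is multistable, there are a regular graph $F$, distinct colorings $\sigma_1,\sigma_2$ of $F$, and $c>0$ with the following property. In either coloring, recoloring any one vertex along a fold lowers the sum of $U$ over the edges by at least $c$.*

*Proof.* Take a strict equilibrium that uses at least two colors. By perturbing it within its support, we may assume that it is proportional to integers $m(s,t)$. For used colors put $m(s)=\sum_tm(s,t)$, and let $r_0$ be a common multiple of these numbers.

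Build a bipartite graph $F_0$ with $r_0m(s)$ vertices of color $s$ on each side. Join the left class $s$ to the right class $t$ by a biregular graph with $r_0^2m(s,t)$ edges. Each vertex of color $s$ then has $r_0m(s,t)/m(s)$ neighbors of color $t$. So $F_0$ is regular, and by strictness every fold lowers the sum.

Let $F=F_0\times F_0$, in which two pairs are adjacent when both coordinates are adjacent. Color it by the first coordinate to obtain $\sigma_1$, and by the second to obtain $\sigma_2$. $\square$

*Proof of Theorem 1(b).* Replace each vertex of $F$ by $N$ copies, and each edge by a complete bipartite graph. Attach $\ell=\lfloor cN/(2M)\rfloor$ new leaves to each copy. The resulting graph has $n=\Theta(N^2)$ vertices. Let $\mathcal S_i$ be the set of colorings that agree with $\sigma_i$ on all the copies.

Condition on $\mathcal S_i$, and consider a copy of color $s$. Its leaves are independent, and each takes any given color of $N(s)$ with probability at least a constant $p>0$. We bound the probability that an update changes $s$ to $s'$.

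- If $(s,s')$ is a fold, the probability is $O(e^{-cN+M\ell})=O(e^{-cN/2})$.
- If it is not, the change requires that no leaf has a color in $N(s)\setminus N(s')$. This has probability at most $(1-p)^\ell$.

So the chain leaves $\mathcal S_i$ with probability $e^{-\Omega(N)}$. The two sets are disjoint, so one of them has measure at most $1/2$. $\square$

*Proof of Theorem 2(b).* Let $F$ be $r$-regular, and write $\Delta=rd+k$ with $0\le k<r$. By Friedman's theorem [11], for $d\ge3$ and all large even $N$ there is a $d$-regular graph $X$ on $N$ vertices whose non-trivial eigenvalues are at most $3\sqrt d$ in absolute value.

Let $G$ be $F\times X$ together with $k$ further edge-disjoint perfect matchings. These exist by Dirac's theorem applied to the complement. Then $G$ is $\Delta$-regular. Splitting the adjacency matrix of $X$ into its constant part and the remainder shows that the number of edges inside any $S\subseteq V_G$ satisfies
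$$2e(S)\le d|S|^2/N+(3r\sqrt d+r)|S|.$$

Lift $\sigma_1$ and $\sigma_2$ to $G$. In a soft system every change of color is a fold. So changing the colors of $\sigma_i$ on a set $S$ lowers $\log\pi$ by at least
$$(cd-O(1))|S|-2Me(S).$$
Take $m=\lfloor N\min\{1/3,c/(4M)\}\rfloor$. When $|S|=m$ and $d$ is large, this loss is at least $cdm/2$.

There are $e^{O(m)}$ colorings at Hamming distance $m$ from $\sigma_i$, with a constant independent of $d$. For large $d$ their total probability is therefore at most $e^{-m}\pi(\sigma_i)$. The two Hamming balls of radius $m$ are disjoint, since $\sigma_1$ and $\sigma_2$ differ on at least $N$ vertices. Apply the bottleneck inequality to the ball of smaller measure, noting that $m=\Omega(n)$. $\square$

# 6 Proof of Theorem 3

*Part (a).* Let (2) hold with margin $\kappa$, where $0<\kappa\le1$. Take $\lambda(s)=e^{-Ks}$ and $w(v)=K+\deg v$, and put $\eta=\kappa/(4M)$.

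Suppose that $v$ has color $s>0$ and at most $\eta w(v)$ neighbors of greater color. Averaging over $p_s$ shows that some recoloring of $v$ has gain at least $\kappa w(v)-2M\eta w(v)=\kappa w(v)/2$.

We claim that there are constants $c_s>0$, depending only on $U$, such that for large $K$, every Gibbs measure and every finite non-empty $S$,
$$\Pr[\sigma(v)\ge s\text{ for all }v\in S]\le e^{-c_sw(S)}\qquad(1\le s\le h).\tag{10}$$
This is trivial for $s=h$, and we proceed by downward induction. Write $W=w(S)$, so that $1\le|S|\le W/K$. Below, $o(1)$ refers to $K\to\infty$, uniformly in the graph and in $S$.

On the event in (10), one of the following three classes of vertices of $S$ has weight at least $W/3$.

1. *Vertices of color greater than $s$.* By induction, this case has probability at most $2^{|S|}e^{-c_{s+1}W/3}$.

2. *Vertices $v$ with more than $\eta w(v)$ neighbors of color greater than $s$.* Counting edges shows that these neighbors have total weight at least $\eta W/3$. A minimal subset of that weight has at most $2W/K$ members, chosen from at most $W$ neighbors of $S$. There are at most $(eK/2)^{2W/K}=e^{o(1)W}$ choices. So this case has probability at most $e^{o(1)W-c_{s+1}\eta W/3}$.

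3. *The remaining vertices.* Each has a recoloring with gain at least $\kappa w(v)/2$. By Lemma 11, some recoloring within $S$ has total gain at least $c'W$, where $c'>0$ depends only on $U$. Conditioning on the colors outside $S$ shows that this case has probability at most $h^{|S|}e^{-c'W}$.

Adding the three bounds proves (10).

Now take independent samples from two Gibbs measures. If they disagree throughout $S$, then one of them is non-zero on a subset of weight at least $w(S)/2$. By (10), this has probability at most
$$2^{|S|+1}e^{-c_1w(S)/2}\le e^{-c_1w(S)/4}.$$
By Lemma 7, the expected number of finite connected disagreement sets containing a given vertex is finite. So almost surely there is no infinite path of disagreement.

Van den Berg [3] proved that two Markov fields with the same specification on a countable, locally finite graph coincide if independent samples from them almost surely have no such path. This proves (a).

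*Part (b).* Call a set $R$ of at least two colors *self-supporting* if each $s\in R$ has a probability distribution $x_s$ on $R$ such that $s$ is the unique maximizer, over all colors $s'$, of $\sum_tx_s(t)U(s',t)$.

Suppose that $U$ is not dominance solvable. Starting from $V_H$, repeatedly delete a color that is strictly dominated, against the remaining colors, by a mixture of the other remaining colors. The process stops at a set $R$ with $|R|\ge2$. By the minimax theorem, each $s\in R$ satisfies
$$\max_x\ \min_{s'\in R\setminus\{s\}}\ \sum_tx(t)\big(U(s,t)-U(s',t)\big)\ge0,$$
where $x$ ranges over distributions on $R$.

Adding $y(\mathbf 1[t=s]+\mathbf 1[t'=s])$ to every entry $U(t,t')$ increases the left side by exactly $y$. By Fubini's theorem, equality therefore holds only on a null set of $U$, for each of the finitely many pairs $(R,s)$. Moreover, against any distribution on $R$, each deleted color does strictly worse than some color that outlasted it. So for almost every such $U$ the set $R$ is self-supporting.

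It remains to show that a self-supporting set gives non-uniqueness. Label the root of the $\Delta$-regular tree with any color in $R$. Recursively, label the children of a vertex labeled $s$ in the proportions $x_s$, up to rounding. Use the labels at some depth as a boundary condition. The marginal $p_v$ of a vertex $v$ in its own subtree satisfies
$$p_v(s')\propto\lambda(s')\prod_{u\text{ child of }v}\ \sum_te^{U(s',t)}p_u(t).$$

Suppose that each child gives its label probability at least $1-\delta$. If $v$ is labeled $s$, then for $s'\ne s$,
$$\log\frac{p_v(s)}{p_v(s')}\ge(c-O(\delta))\Delta-O(1),$$
where $c>0$ is the least margin in the definition of self-supporting. For a small fixed $\delta<1/2$ and large $\Delta$, this gives $p_v(s)\ge1-\delta$.

By induction, the root takes its label with probability at least $1-\delta$, whatever the depth of the boundary. Subsequential limits give a different Gibbs measure for each label of the root.

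*Part (c).* Take six colors $i$ and $i'$, for $i\in\mathbb Z_3$, and set
$$U(i,j)=21+\mathbf 1[i=0]+\mathbf 1[j=0],\qquad U(i',j')=18\cdot\mathbf 1[i=j],$$
$$U(i,j')=\begin{cases}19,&j=i,\\-5,&j=i+1,\\7,&j=i-1.\end{cases}$$
Use the rates $L(i',i)=1$ for all $i$, and $L(i,0)=1/24$ for $i\ne0$. Then
$$\mathcal LU(i',j')=2,\qquad\mathcal LU(i,j')\ge2-\tfrac{24}{24}=1,\qquad\mathcal LU(i,j)=\tfrac1{24}\big(\mathbf 1[i\ne0]+\mathbf 1[j\ne0]\big).$$
So $U$ is monostable, by Lemma 10.

Now put probability $2/3$ on $i'$ and $1/3$ on $(i+1)'$. Against this distribution, the colors $i',(i+1)',(i+2)'$ earn $12,6,0$, and the colors $i,i+1,i+2$ earn $11,11,-1$. Hence $\{0',1',2'\}$ is self-supporting, and the tree argument of part (b) applies.

Both properties are defined by strict inequalities, so they persist in a neighborhood of $U$. $\square$

The example is consistent with the behavior of the hard-core model, where non-uniqueness on the tree does cause slow mixing [15]. On the tree, a vertex can draw support from its children without giving any in return. On a finite graph every edge is seen from both ends, which is the symmetry required of $\mu$ in (1).
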